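# OPTIMAL UNCERTAINTY QUANTIFICATION IN LOW-RANK TENSOR BANDITS UNDER A REGRET BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a low-rank tensor bandit, observations collected for inference can cost reward. For an order-$d$ tensor of side $p$ and horizon $T$, the recent RITE procedure gives an asymptotically normal estimate of a prespecified entry or entry gap, provided that its debiasing remainder is negligible. Its standard error is of order $T^{-1/4}$ and its regret is $\widetilde O(p^{d/2}+p^{(d-1)/2}\sqrt T)$. We determine the best precision that a given regret allows. We propose Budgeted Inference by Cross Elimination (BICE), which takes a linear functional and a regret budget $R\gg\sqrt{pT}\log^2(pT)$. BICE respects the budget and, for every nondegenerate target, attains the variance of an oracle design that knows all reward gaps and the tangent space. We prove a Berry–Esseen bound with no assumptions on remainders, initialization or the realized design. A local minimax bound under Gaussian noise shows that the variance is optimal at each instance, including its constant. The budget threshold is optimal up to logarithms, and the standard error can be of order $T^{-1/2}$ even for the worst action. A target-free variant covers all linear functionals simultaneously at a price of $\widetilde O(\sqrt p)$ in width, which is unavoidable in general.

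## 1 INTRODUCTION

A platform that chooses an advertisement, a publisher and a time slot faces a bandit whose mean rewards form a tensor. When this tensor has low Tucker rank, tensor elimination has regret $\widetilde O(p^{d/2}+p^{(d-1)/2}\sqrt T)$ (Zhou et al., 2024). For incoherent, well-conditioned matrices, linearization around estimated subspaces gives $\widetilde O(p^{3/4}\sqrt T)$ (Jedra et al., 2024).

The platform may also want a confidence interval for a reward, a contrast or a segment average. Efficient inference for low-rank tensors is available when the sampling design is given (Ma & Xia, 2024; Li et al., 2026). Duan et al. (2024) obtain normal limits in a contextual matrix completion bandit with regret of order $T^{2/3}$. The closest work is RITE (Anonymous, 2027), which adds target-specific exploration and one-step debiasing to tensor elimination. Its Theorem 2 gives asymptotic normality for an entry or an entry gap. That theorem assumes a negligible remainder, a stable and consistently estimated variance, and a Lindeberg condition. The sufficient conditions offered for these concern the information that the policy happens to collect, and no optimality is claimed.

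Precision and regret are known to conflict. Simchi-Levi & Wang (2023) find the rate of this trade-off for treatment effects. Ma et al. (2026) give a general geometric lower bound and attain it, up to constants, in multi-armed, linear and Hölder bandits. These results do not identify the attainable variance in a low-rank model. There the informative actions depend on an unknown tangent space, their costs are unknown gaps, and the actions may far outnumber the rounds.

This paper identifies that variance as the value $\sigma^2V^\star$ of a convex program and attains it. For fixed order, ranks and conditioning, the comparison is as follows.

| | RITE | BICE |
|---|---|---|
| Targets | entry or entry gap | any linear functional |
| Normality | limit under remainder and design conditions | Berry–Esseen bound for nondegenerate targets |
| Regret | $\widetilde O(p^{d/2}+p^{(d-1)/2}\sqrt T)$ | any budget $R\gg\sqrt{pT}\log^2(pT)$ |
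| Standard error, entry or gap | order $T^{-1/4}$ | $(1+o(1))\sigma\sqrt{V^\star}$; always $O(R^{-1/2})$, sometimes $O(T^{-1/2})$ |
| Lower bound | none | instance-wise, with matching constant |

The main obstacle is curvature. Spreading $R$ pulls evenly over the model parameters leaves an entrywise linearization error of order $p/R$. The resulting bias bound is negligible only when $R\gg p\sqrt T$. We instead re-estimate the parameters after the debiasing weights are chosen, with sample sizes adapted to those weights. Multilinearity then makes the errors cancel as martingale sums, which lowers the threshold to $\sqrt{pT}$.

Several ingredients are borrowed. The coordinates are a version of the Cross scheme of Zhang (2019). The benchmark is a cost-constrained $c$-optimal design (Elfving, 1952). Gap estimation uses phased elimination (Lattimore & Szepesvári, 2020) and a regularized volumetric spanner (Hazan & Karnin, 2016). The weights follow the idea of approximate residual balancing (Athey et al., 2018). The lower bound combines a hardest one-dimensional subfamily (Donoho, 1994) with the Gaussian-prior argument for sequential estimation (Wolfowitz, 1950). Its perturbation is related to the regret-priced perturbations of Ma et al. (2026).

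## 2 TENSOR BANDIT MODEL AND NOTATION

### 2.1 NOTATION AND TENSOR ALGEBRA

Let $\mathcal I=[p_1]\times\cdots\times[p_d]$, $P=|\mathcal I|$, $p=\max_jp_j$ and $L=\log(PT)$, with $d,p,T\ge2$. We treat tensors as vectors indexed by $\mathcal I$, with entrywise norms $\|\cdot\|_q$ and standard basis $\mathcal A(i)$. Write $\mathrm{Mat}_j$ for the mode-$j$ unfolding, $\times_j$ for the mode product and $s_k$ for the $k$th singular value.

The tensors of Tucker rank $\mathbf r=(r_1,\dots,r_d)$ form a manifold $\mathcal M_{\mathbf r}$, whose tangent space at $\mathcal T$ is $\mathbb T(\mathcal T)$. Put $r=\max_jr_j$ and, for $\kappa\ge1$,
$$\Theta_\kappa=\{\mathcal T\in\mathcal M_{\mathbf r}:\ \|\mathcal T\|_\infty\le1,\ \ s_{r_j}(\mathrm{Mat}_j\mathcal T)\ge\sqrt P/\kappa\ \text{ for all }j\}.\tag{1}$$
Up to constants, these are the incoherent, well-conditioned tensors whose largest absolute entry is of order one.

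### 2.2 BANDIT MODEL AND THE REGRET–VARIANCE FRONTIER

In round $t\le T$ the learner pulls $I_t\in\mathcal I$ and receives $Y_t=\mathcal T^\star_{I_t}+\xi_t$. The gaps of a tensor are $\Delta_i(\mathcal T)=\max_{i'}\mathcal T_{i'}-\mathcal T_i$. Write $\Delta_i=\Delta_i(\mathcal T^\star)$ and $\mathbb T^\star=\mathbb T(\mathcal T^\star)$. The regret is $R_T=\sum_t\Delta_{I_t}$. The target is $\theta^\star=\langle\mathcal T^\star,H\rangle$ for an arbitrary $H\ne0$.

Fix a budget $R\le2T$; larger budgets impose no constraint. An allocation $n\in[0,\infty)^{\mathcal I}$ is *feasible for* $\mathcal T$ if $\sum_in_i\le T$ and $\sum_in_i\Delta_i(\mathcal T)\le R$. Let $Q(w,n)=\sum_iw_i^2/n_i$, with $0/0=0$ and $x/0=\infty$ for $x>0$. Define
$$V(\mathcal T,H)=\min\{Q(w,n):\ H-w\perp\mathbb T(\mathcal T),\ n\text{ feasible for }\mathcal T\},\qquad V^\star=V(\mathcal T^\star,H).\tag{2}$$
With noise variance $\sigma^2$, the quantity $\sigma^2V^\star$ is the smallest Cramér–Rao bound over all designs within budget. Cauchy–Schwarz gives
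$$\|w\|_1^2\le TQ(w,n),\tag{3}$$
so the minimum is attained. Direct sampling, with $w=H$ and $n_i=R|H_i|/(2\|H\|_1)$, shows that $V^\star\le2\|H\|_1^2/R$.

## 3 BUDGETED INFERENCE BY CROSS ELIMINATION

BICE takes $\mathbf r,\kappa,T,R$ as inputs and sets
$$\lambda=\frac RT,\qquad\gamma=\Big(\frac{pTL^4}{R^2}\Big)^{1/7},\qquad\eta^2=\frac{\gamma^6\lambda}{L},\qquad k_0=\Big\lceil\frac{16L}{\eta^2}\Big\rceil.\tag{4}$$
The constants $C_1,C_2$ below are sufficiently large and depend only on $d,r,\kappa$. Sections 3.1 and 3.2 form the *learning stage*, which does not use $H$. If a step is undefined or the horizon is reached early, the remaining actions and the output are arbitrary.

### 3.1 CROSS COORDINATES

For each mode $j$, draw $\lceil11\kappa^{2r}L\rceil$ independent $r_j\times r_j$ submatrices of the unfolding, choosing rows and columns uniformly with replacement. Pull each of their entries $k_0$ times. Keep the rows $S_j$ and columns $S_j'$ with the largest absolute empirical determinant. We call these the *anchors*.

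For a tensor $\mathcal T$, extract
$$\mathcal G=\mathcal T[S_1,\dots,S_d],\qquad M_j=\mathrm{Mat}_j(\mathcal T)[S_j,S_j'],\qquad B_j=\mathrm{Mat}_j(\mathcal T)[:,S_j'].$$
Stack these arrays as $\Pi\mathcal T\in\mathbb R^D$, where $D\le r^d+dr^2+dpr$. Every coordinate of $\beta^\star=\Pi\mathcal T^\star$ is the mean reward of an action. Coordinates that refer to the same action are treated as separate variables. For a general $\beta=(\mathcal G,M_1,\dots,M_d,B_1,\dots,B_d)$, put
$$f(\beta)=\mathcal G\times_1(B_1M_1^{-1})\times_2\cdots\times_d(B_dM_d^{-1}),\tag{5}$$
and let $X(\beta)\in\mathbb R^{P\times D}$ be its Jacobian.

Let $\mathcal I_\ell$ be the set of actions $i$ for which the formula for $f_i$ involves coordinate $\ell$. This set is $\mathcal I$ for entries of $\mathcal G$ and $M_j$, and $\{i:i_j=m\}$ for row $m$ of $B_j$. Each action belongs to at most $r^d+dr^2+dr$ of these sets.

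A *refit with counts* $(k_\ell)$ estimates each $\beta^\star_\ell$ by averaging $k_\ell$ new pulls. It samples the block $(\mathcal G,M_1,\dots,M_d)$ first, and then $B_1,\dots,B_d$ in order. The pilot $\beta^0$ is a refit with all counts equal to $k_0$. Write $X_0=X(\beta^0)$, with rows $x_i^\top$.

### 3.2 LOCAL COMPLETION AND GAP ESTIMATION

The subroutine $\mathrm{Complete}(\mathcal C,\epsilon)$ estimates the rewards in a set $\mathcal C\subseteq\mathcal I$.

1. Start from $\mathcal S=\emptyset$ and maintain $\Lambda=\eta^2I+\sum_{i\in\mathcal S}x_ix_i^\top$. While some $i\in\mathcal C$ has $x_i^\top\Lambda^{-1}x_i>1$, add it to $\mathcal S$.
2. Pull each $i\in\mathcal S$ exactly $\lceil64L/\epsilon^2\rceil$ times, obtaining averages $\bar Y_i$.
3. Compute a refit $\widehat\beta$ with counts $k_\ell=k_0(1+|\mathcal S\cap\mathcal I_\ell|)$. For $i\in\mathcal C$, return
$$\widehat\mu_i=f_i(\widehat\beta)+\sum_{i'\in\mathcal S}(x_{i'}^\top\Lambda^{-1}x_i)\{\bar Y_{i'}-f_{i'}(\widehat\beta)\}.\tag{6}$$

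Set $\mathcal C_1=\mathcal I$ and $K=\lceil\log_2\{1/(\gamma\lambda)\}\rceil$. Phase $k\le K$ runs $\mathrm{Complete}(\mathcal C_k,2^{-k})$. An action survives into $\mathcal C_{k+1}$ if its empirical gap $\max_{i'\in\mathcal C_k}\widehat\mu_{i'}-\widehat\mu_i$ is at most $2^{-k}/\gamma$. Let $\widehat\Delta_i$ be the last empirical gap computed for $i$. The factor $1/\gamma$ delays elimination until a gap is known to small relative error.

### 3.3 OPTIMAL DESIGN AND DEBIASING

Given $H$, solve the convex program
$$\min_{w,\ n\ge0}\ Q(w,n)+\frac{\gamma^2}{\eta^2T}\|X_0^\top(H-w)\|_1^2\quad\text{subject to}\quad\sum_in_i\le T,\quad\sum_in_i\widehat\Delta_i\le R.\tag{7}$$
Choose a minimizer with at most $D+3$ positive $n_i$. To see that one exists, fix $y_i=w_i/n_i$ at any minimizer. The objective and constraints then depend only on $\sum_in_i(y_ix_i,y_i^2,1,\widehat\Delta_i)\in\mathbb R^{D+3}$, so Carathéodory's theorem for cones applies.

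Pull each action with $n_i>0$ exactly $N_i=\lceil(1-C_1\gamma)n_i+L\gamma^{-5}\rceil$ times, and set $N_i=0$ otherwise. Let $\bar Y_i$ and $\widehat\sigma_i^2$ be the empirical mean and variance of these pulls. For any tensor $Z$, define
$$z_\ell(Z)=\sum_{i\in\mathcal I_\ell}|Z_i|,\qquad a_\ell(Z)=|(X_0^\top Z)_\ell|+\eta z_\ell(Z).\tag{8}$$
With $a=a(H-w)$, compute a refit $\widehat\beta$ with counts $k_\ell=k_0+\lceil\gamma Ra_\ell/\|a\|_1\rceil$. Report
$$\widehat\theta=\sum_iw_i\bar Y_i+\langle H-w,f(\widehat\beta)\rangle,\qquad\widehat V=\sum_i\frac{w_i^2\widehat\sigma_i^2}{N_i},\tag{9}$$
where the sums run over the pulled actions. In all remaining rounds, play an action with $\widehat\Delta_i=0$. The computation consists of linear algebra and one convex program of size polynomial in $P$.

## 4 THEORETICAL ANALYSIS

**Assumption 1 (Reward Tensor).** $\mathcal T^\star\in\Theta_\kappa$.

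**Assumption 2 (Noise).** Given the past and $I_t$, the noise satisfies $\mathbb Ee^{u\xi_t}\le e^{u^2/2}$ for all $u$ and has variance $\sigma_{I_t}^2$. The $\sigma_i\in[\nu,1]$ are unknown constants, and $\nu>0$.

**Assumption 3 (Budget).** $R\le2T$ and $\gamma\le\gamma_0$, where $\gamma_0=\gamma_0(d,r,\kappa,\nu)$ is sufficiently small. The second condition says that $R\ge\gamma_0^{-7/2}L^2\sqrt{pT}$.

These assumptions hold throughout, and $C$ denotes constants depending only on $d,r,\kappa,\nu$. *With high probability* means with probability at least $1-C(PT)^{-5}$. We require neither a unique best action nor a minimum gap, and $P$ may greatly exceed $T$.

### 4.1 LOW-RANK GAP ESTIMATION

**Theorem 1 (Relative Accuracy of All Gaps).** *With high probability, the learning stage takes at most $C\gamma T$ rounds, incurs regret at most $C\gamma R$, and gives*
$$|\widehat\Delta_i-\Delta_i|\le2\gamma(\widehat\Delta_i+\lambda)\qquad\text{for all }i\in\mathcal I.\tag{10}$$

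Thus the cost of every action is learned with an $O(\gamma)$ share of both budgets.

### 4.2 EFFICIENT DEBIASED INFERENCE

Put $v_H=\gamma\|H\|_1^2/T$ and $\bar V=\max\{V^\star,v_H\}$. Call $H$ *nondegenerate* if $V^\star\ge v_H$. This excludes targets nearly orthogonal to $\mathbb T^\star$, for which the first-order variance vanishes.

By (3), it suffices that some $\mathcal D\in\mathbb T^\star$ with $\|\mathcal D\|_\infty\le1$ has $|\langle H,\mathcal D\rangle|\ge\sqrt\gamma\|H\|_1$. One choice is $\mathcal D=\mathcal T^\star$. Another is a multiple of the projection $P_{\mathbb T^\star}H$. Incoherence gives $\|P_{\mathbb T^\star}\mathcal A(i)\|_2\le C\sqrt{p/P}$. For small $\gamma$, the second choice therefore covers all entry and gap targets that satisfy the alignment condition $\|P_{\mathbb T^\star}H\|_2\gtrsim\sqrt{p/P}$ of Ma & Xia (2024).

**Theorem 2 (Inference at the Frontier).** *For every $H\neq0$, BICE has the following properties.*

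*(a) Regret. $\mathbb ER_T\le R$, and $R_T\le R$ with high probability.*

*(b) Variance. With high probability,*
$$(\min_i\sigma_i^2)V^\star-C\gamma\bar V\le\widehat V\le(\max_i\sigma_i^2)V^\star+C\gamma\bar V.$$

*(c) Normality. If $H$ is nondegenerate, then*
$$\sup_x\Big|\mathbb P\Big(\frac{\widehat\theta-\theta^\star}{\widehat V^{1/2}}\le x\Big)-\Phi(x)\Big|\le C\gamma=C\Big(\frac{pTL^4}{R^2}\Big)^{1/7}.$$

*(d) Coverage. Whether or not $H$ is nondegenerate, the interval $\widehat\theta\pm(z_{1-\alpha/2}\widehat V^{1/2}+\gamma v_H^{1/2})$ contains $\theta^\star$ with probability at least $1-\alpha-C\gamma$. Here $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$.*

For a common noise variance and a nondegenerate target, (b) reads $\widehat V=(1+O(\gamma))\sigma^2V^\star$. For example, let $T\ge pL^6$ and $R=L^3\sqrt{pT}$, so that $\gamma=L^{-2/7}\to0$. Entries and gaps then have standard error $O((pT)^{-1/4})$ at regret $\widetilde O(\sqrt{pT})$. For $d\ge3$, both bounds improve on those stated for RITE by a power of $p$.

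### 4.3 OPTIMALITY

Consider the neighborhood
$$\mathcal N=\{\mathcal T\in\mathcal M_{\mathbf r}:\ |\mathcal T_i-\mathcal T^\star_i|\le2\gamma^{-1}\sqrt{1/T+\Delta_i/R}\ \text{ for all }i\}.$$
Its entrywise radius is at most $C\gamma^{5/2}$. It therefore lies in $\Theta_\kappa$ unless $\mathcal T^\star$ is close to the boundary of that class.

**Theorem 3 (Local Minimax Bound).** *Let the noise be i.i.d. $N(0,\sigma^2)$ and let $H$ be nondegenerate at $\mathcal T^\star$. Then $|V(\mathcal T,H)/V^\star-1|\le C\gamma$ on $\mathcal N$. For every policy with expected regret at most $R$ throughout $\mathcal N$, every estimator $\widetilde\theta$ and every $x>0$,*
$$\inf_{\mathcal T\in\mathcal N}\mathbb P_{\mathcal T}\big(|\widetilde\theta-\langle\mathcal T,H\rangle|\le x\sigma\sqrt{V^\star}\big)\le2\Phi(x)-1+C\gamma.$$

The competing policy may be fully adaptive and may know $\mathcal T^\star$. As $\gamma\to0$, no procedure that is valid on $\mathcal N$ can uniformly shorten the half-length $z_{1-\alpha/2}\sigma\sqrt{V^\star}$ by a constant factor. Theorem 2 attains this half-length.

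### 4.4 INFERENCE WITHOUT A PRESPECIFIED TARGET

When no target is given, replace Section 3.3 by the following step. For each nonempty level $\mathcal L_k=\{i:2^k\le1+\widehat\Delta_i/\lambda<2^{k+1}\}$, $k\ge0$, run $\mathrm{Complete}(\mathcal L_k,\epsilon_k)$ with $\epsilon_k^2=C_2pL^32^k/T$. Afterwards play an action with $\widehat\Delta_i=0$.

Put $b_i=\epsilon_k$ for $i\in\mathcal L_k$. Let $\mathcal K$ be the polytope of tensors $\mathcal T$ such that, for some $v$ with $\|v\|_\infty\le\eta$,
$$|\mathcal T_i-\widehat\mu_i|\le b_i\ \text{ for all }i,\qquad\|\mathcal T-f(\beta^0)-X_0v\|_\infty\le\eta^2/\gamma.$$

**Theorem 4 (Simultaneous Inference).** *With high probability, this variant has $R_T\le R$, satisfies $\mathcal T^\star\in\mathcal K$, and gives*
$$\sup_{\mathcal T\in\mathcal K}|\langle\mathcal T-\mathcal T^\star,H\rangle|\le CL^{3/2}\sqrt{p\,\bar V(H)}\qquad\text{simultaneously for all }H.$$

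A standard two-point argument shows that neither the budget threshold nor the factor $\sqrt p$ can be improved in general, apart from logarithms.

**Proposition 5.** *Let $\mathbf r=(1,\dots,1)$, $\kappa\ge2$, $p_1=p\ge4$ and $T\ge4p$, with standard Gaussian noise.*

*(a) Every policy has expected regret at least $\sqrt{pT}/4$ at some tensor in $\Theta_\kappa$.*

*(b) For every policy that does not use $H$ and every estimator, there are a tensor in $\Theta_\kappa$ and an entry target at which the error is at least $\frac12\sqrt{p\bar V}$ with probability at least $1/4$.*

These results have limits. The ranks, $\kappa$ and the horizon are known, and the constants can grow exponentially with rank and order. Assumption 2 requires the conditional variance to depend only on the action, whereas RITE assumes variance stabilization directly. Exact optimality is proved for homoscedastic Gaussian noise. We do not claim that the exponent $1/7$ or the logarithmic factors are sharp.

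## 5 AN EXAMPLE: ROOT-$T$ INFERENCE FOR THE WORST ACTION

Let $\mathcal T^\star=u_1\circ u_2\circ u_3$, where each $u_j\in\{-1,1\}^p$ contains both signs. Fix one positive and one negative index in each mode, and label the resulting actions by their signs. Take $H=\mathcal A(---)$, whose mean $-1$ is the smallest reward.

Tangent tensors have the form $\mathcal D_i=\mathcal T^\star_i\{\phi_1(i_1)+\phi_2(i_2)+\phi_3(i_3)\}$. Hence
$$\mathcal D_{---}=-\tfrac12(\mathcal D_{+--}+\mathcal D_{-+-}+\mathcal D_{--+}-\mathcal D_{+++}),$$
and all four actions on the right are optimal. Give $R/2$ pulls to the target and divide the rest equally among those four. The direct and indirect representations of $H$ have $Q$-values $2/R$ and $4/(T-R/2)$. Inverse-variance weighting gives $V^\star\le8/(2T+3R)$.

Conversely, let $m(i)$ count the negative signs of action $i$, and take $\mathcal D_i=\mathcal T_i^\star\{m(i)-1\}$. This tensor is tangent and satisfies $\mathcal D_i^2\le1+3\Delta_i/2$. Every pair in (2) thus has $4=\langle w,\mathcal D\rangle^2\le Q(w,n)(T+3R/2)$. Therefore
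$$V^\star=\frac8{2T+3R}.$$

For $L^2\sqrt{pT}\ll R\ll T$, BICE has standard error $(2+o(1))\sigma/\sqrt T$. In contrast, $O(\sqrt T)$ direct pulls of the target give order $T^{-1/4}$. Exact ties are not needed. If the factor entries have magnitudes in $[1-\delta,1]$ with $\delta\le1/2$, the same four actions give $V^\star\le C(1/T+\delta/R)$.

## REFERENCES

Anonymous. Uncertainty quantification of Riemannian low-rank tensor bandits with rotated elimination. ICLR submission, 2027.

S. Athey, G. Imbens, and S. Wager. Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B*, 80(4), 2018.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22(1), 1994.

C. Duan, J. Li, and D. Xia. Online policy learning and inference by matrix completion. arXiv:2404.17398, 2024.

G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23(2), 1952.

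E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 17, 2016.

C. Heyde and B. Brown. On the departure from normality of a certain class of martingales. *Ann. Math. Statist.*, 41(6), 1970.

Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Li, D. Simchi-Levi, and W. W. Sun. LLM evaluation as tensor completion: Low rank structure and semiparametric efficiency. arXiv:2604.05460, 2026.

W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

W. Ma and D. Xia. Statistical inference in tensor completion: Optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225, 2024.

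D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, 2023.

J. Wolfowitz. Minimax estimates of the mean of a normal distribution with known variance. *Ann. Math. Statist.*, 21(2), 1950.

A. Zhang. Cross: Efficient low-rank tensor completion. *Ann. Statist.*, 47(2), 2019.

J. Zhou, B. Hao, Z. Wen, J. Zhang, and W. W. Sun. Stochastic low-rank tensor bandits for multi-dimensional online decision making. *JASA*, 2024.

# SUPPLEMENTARY MATERIAL

Section S.1 develops the geometry and the refitting bound. Sections S.2–S.5 prove the results in the order stated.

## S.1 TECHNICAL PRELIMINARIES

The constant $\gamma_0$ is chosen after all other constants. From (4),
$$pL^3/\eta^2=\gamma R,\qquad pL^4/\lambda=\gamma^7R,\qquad\eta^2=\gamma^{5/2}L\sqrt{p/T}.\tag{11}$$
Since $\lambda\le2$ and $L\ge1$, we also have
$$pL^4\le2\gamma^7R,\qquad T/R^2\le\gamma^7,\qquad(2T)^{-1}\le\eta^2\le2\gamma^6,\qquad e^{-L}\le C\gamma.\tag{12}$$
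For weights $c_t$ fixed before a block of pulls begins, Assumption 2 gives the conditional bound
$$\mathbb P\Big(\Big|\sum_tc_t\xi_t\Big|>4\Big(L\sum_tc_t^2\Big)^{1/2}\Big)\le2e^{-8L}.\tag{13}$$
We analyze the procedure as though it could continue past $T$, and show that it finishes in time with high probability.

Call the anchors *good* if $|\det M_j|\ge\kappa^{-r}/4$ at $\mathcal T^\star$ for every $j$.

**Lemma S1 (Initialization).** *Good anchors exist. With probability at least $1-Ce^{-7L}$, the selected anchors are good and $\|\beta^0-\beta^\star\|_\infty\le\eta$. Section 3.1 uses at most $C\gamma R$ pulls.*

*Proof.* By Cauchy–Binet, the squared $r_j\times r_j$ minors of $\mathrm{Mat}_j\mathcal T^\star$ sum to $\prod_{k\le r_j}s_k^2\ge(P/\kappa^2)^{r_j}$. For a random candidate $M$, the variable $(\det M/r_j!)^2$ therefore has mean at least $\kappa^{-2r}$. It lies in $[0,1]$, so $|\det M|\ge\kappa^{-r}/2$ with probability at least $\frac34\kappa^{-2r}$. This proves existence. It also shows that some candidate has this property except with probability $e^{-8L}$.

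By (13), all candidate entries and pilot coordinates have error at most $\eta$, except with probability $Ce^{-7L}$. The determinants then have error at most $C\eta\le\kappa^{-r}/8$, so the selected anchors are good. The number of pulls is at most $C(L+p)k_0\le C\gamma R$ by (11). ∎

**Lemma S2 (Local Geometry).** *Let the anchors be good. There is a constant $\eta_0>0$ such that, for all $\beta,\beta'$ in $\mathcal B=\{\beta:\|\beta-\beta^\star\|_\infty\le\eta_0\}$ and all $Z$,*
$$|(X(\beta)^\top Z-X(\beta')^\top Z)_\ell|\le C\|\beta-\beta'\|_\infty z_\ell(Z),\qquad\sum_\ell z_\ell(Z)\le C\|Z\|_1,\tag{14}$$
$$\|f(\beta')-f(\beta)-X(\beta)(\beta'-\beta)\|_\infty\le C\|\beta'-\beta\|_\infty^2.\tag{15}$$
*The rows of $X(\beta)$ have norm at most $C$. Suppose that $\mathcal T$ has Tucker rank at most $\mathbf r$ and $\Pi\mathcal T\in\mathcal B$. Then $\mathcal T\in\mathcal M_{\mathbf r}$, $f(\Pi\mathcal T)=\mathcal T$, and*
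$$\operatorname{Range}X(\Pi\mathcal T)=\mathbb T(\mathcal T),\qquad X(\Pi\mathcal T)\Pi\mathcal D=\mathcal D\quad\text{for }\mathcal D\in\mathbb T(\mathcal T).\tag{16}$$

*Proof.* Choose $\eta_0\le1$ so that $|\det M_j|\ge\kappa^{-r}/8$ on $\mathcal B$. Each $f_i$ is a fixed polynomial in at most $C$ coordinates, divided by $\prod_j\det M_j$. Its first and second derivatives are thus bounded by $C$ on $\mathcal B$. This gives (14), (15) and the row bound.

For $\mathcal T$ as stated, the invertible minor $M_j$ forces $\mathrm{Mat}_j\mathcal T$ to have rank $r_j$ and the same column space as $B_j$. Hence $\mathrm{Mat}_j\mathcal T=B_jM_j^{-1}\mathrm{Mat}_j(\mathcal T)[S_j,:]$. Applying this identity in every mode gives $f(\Pi\mathcal T)=\mathcal T$.

The same identity holds for nearby points of $\mathcal M_{\mathbf r}$. Differentiating it along curves gives the second part of (16), and hence $\mathbb T(\mathcal T)\subseteq\operatorname{Range}X(\Pi\mathcal T)$. The reverse inclusion holds because $f$ maps a neighborhood of $\Pi\mathcal T$ into $\mathcal M_{\mathbf r}$. ∎

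Write $X_\star=X(\beta^\star)$. The next lemma controls the entire nonlinear error of a refit.

**Lemma S3 (Refitting).** *Condition on a history in which the event of Lemma S1 holds. Let $Z$ and counts $k_\ell\ge k_0$ be determined by this history. With probability at least $1-Ce^{-7L}$, the next refit satisfies*
$$\langle Z,f(\widehat\beta)-\mathcal T^\star\rangle^2\le CL\sum_\ell a_\ell(Z)^2/k_\ell.$$

*Proof.* Put $F(\beta)=\langle Z,f(\beta)\rangle$, $\delta=\widehat\beta-\beta^\star$ and $A^2=L\sum_\ell a_\ell(Z)^2/k_\ell$. By (14),
$$|\partial_\ell F(\beta)|\le Ca_\ell(Z)\qquad\text{whenever }\|\beta-\beta^\star\|_\infty\le\eta.\tag{17}$$
By (13), $|\delta_\ell|\le4\sqrt{L/k_\ell}\le\eta$ for all $\ell$, except with probability $Ce^{-7L}$.

For $0\le j\le d$, let $\beta^{(j)}$ agree with $\widehat\beta$ on the first block and on $B_1,\dots,B_j$, and with $\beta^\star$ elsewhere. The first block has at most $C$ coordinates. The mean value theorem and (17) thus give $|F(\beta^{(0)})-F(\beta^\star)|\le CA$.

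Since $F$ is linear in $B_j$, for $j\ge1$ we have exactly
$$F(\beta^{(j)})-F(\beta^{(j-1)})=\sum_{\ell\text{ in }B_j}\partial_\ell F(\beta^{(j-1)})\,\delta_\ell.$$
The coefficients, and the event $\|\beta^{(j-1)}-\beta^\star\|_\infty\le\eta$, are determined before $B_j$ is sampled. On that event, (13) and (17) bound the sum by $CA$, except with probability $2e^{-8L}$. Adding the $d+1$ increments proves the lemma. ∎

**Lemma S4 (Repairing Approximate Weights).** *Let the anchors be good. Let $\mathcal T\in\mathcal M_{\mathbf r}$ satisfy $\Pi\mathcal T\in\mathcal B$ and $\|\mathcal T\|_\infty\le2$, and let $n$ be feasible for $\mathcal T$. For every $w$,*
$$V(\mathcal T,H)\le\frac{Q(w,n)}{1-\gamma}+\frac{4\|X(\Pi\mathcal T)^\top(H-w)\|_1^2}{\gamma R}.$$

*Proof.* Put $g=X(\Pi\mathcal T)^\top(H-w)$ and $y=\Pi^\top g$. Each row of $\Pi$ is a standard basis vector, so $\|y\|_1\le\|g\|_1$. By (16), $H-w-y\perp\mathbb T(\mathcal T)$.

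Let $n_i'=\gamma R|y_i|/(4\|y\|_1)$. The gaps of $\mathcal T$ are at most $4$ and $R\le2T$, so $(1-\gamma)n+n'$ is feasible. Coordinatewise Cauchy–Schwarz gives
$$Q(w+y,(1-\gamma)n+n')\le Q(w,(1-\gamma)n)+Q(y,n'),$$
and $Q(y,n')=4\|y\|_1^2/(\gamma R)$. ∎

## S.2 PROOF OF LOW-RANK GAP ESTIMATION

**Lemma S5 (Local Completion).** *On the event of Lemma S1, $\mathrm{Complete}(\mathcal C,\epsilon)$ has $|\mathcal S|\le CpL$, and its refit uses at most $C\gamma R/L$ pulls. If $\epsilon\ge\eta^2/\gamma$, then $\max_{i\in\mathcal C}|\widehat\mu_i-\mathcal T_i^\star|\le\epsilon$ with conditional probability at least $1-Ce^{-6L}$.*

*Proof.* Members of $\mathcal S$ satisfy $x_i^\top\Lambda^{-1}x_i\le1$, so no action is added twice. Each addition at least doubles $\det\Lambda$. Hence $2^{|\mathcal S|}\le(1+CP/\eta^2)^D$, and (12) gives $|\mathcal S|\le CpL$. The refit uses at most $k_0(D+C|\mathcal S|)\le CpL^2/\eta^2=C\gamma R/L$ pulls.

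Fix $i\in\mathcal C$. Let $w_{i'}=x_{i'}^\top\Lambda^{-1}x_i$ on $\mathcal S$ and $w_{i'}=0$ elsewhere, and put $Z=\mathcal A(i)-w$. Then $X_0^\top Z=\eta^2\Lambda^{-1}x_i$, so
$$\|w\|_2^2+\eta^{-2}\|X_0^\top Z\|_2^2=x_i^\top\Lambda^{-1}x_i\le1.$$
Writing $\bar\xi_{i'}=\bar Y_{i'}-\mathcal T^\star_{i'}$, we have
$$\widehat\mu_i-\mathcal T_i^\star=\sum_{i'}w_{i'}\bar\xi_{i'}+\langle Z,f(\widehat\beta)-\mathcal T^\star\rangle.$$
By (13), the first term is at most $\epsilon/2$ in absolute value, except with probability $2e^{-8L}$.

The tensor $Z$ has at most $k_\ell/k_0$ nonzero entries in $\mathcal I_\ell$, and $\|Z\|_2\le2$. Cauchy–Schwarz gives
$$\sum_\ell\frac{z_\ell(Z)^2}{k_\ell}\le\frac1{k_0}\sum_\ell\sum_{i'\in\mathcal I_\ell}Z_{i'}^2\le\frac C{k_0}.$$
Consequently $\sum_\ell a_\ell(Z)^2/k_\ell\le C\eta^2/k_0\le C\eta^4/L$. Lemma S3 bounds the second term by $C\eta^2\le\epsilon/2$. A union bound over at most $P$ actions finishes the proof. ∎

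*Proof of Theorem 1.* We have $K\le CL$ and $\eta^2/\gamma\le\gamma\lambda/2<2^{-K}\le\gamma\lambda$. Let $\mathcal E$ be the event that Lemma S1 and all $K$ applications of Lemma S5 succeed. It holds with high probability.

On $\mathcal E$, an optimal action in $\mathcal C_k$ has empirical gap at most $2^{1-k}$, so it is never eliminated. Every empirical gap in phase $k$ is therefore within $2^{1-k}$ of the true gap. If the last phase of action $i$ is $k<K$, then $2^{1-k}<2\gamma\widehat\Delta_i$. If it is $K$, then $2^{1-K}\le2\gamma\lambda$. This proves (10).

The same bound shows that actions in $\mathcal C_k$ have gap at most $2^{2-k}/\gamma$. Phase $k$ makes at most $CpL^24^k$ pulls in Step 2 of the subroutine. By (11), these pulls take at most $CpL^2/(\gamma\lambda)^2\le C\gamma^5T$ rounds in total. Their regret is at most $CpL^2/(\gamma^2\lambda)\le C\gamma^5R$. Initialization and refits add at most $C\gamma R$ pulls, each with gap at most $2$. ∎

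For any $n\ge0$ with $\sum_in_i\le T$, summing (10) gives the following on $\mathcal E$:
$$\text{if one of }\textstyle\sum_in_i\Delta_i\text{ and }\sum_in_i\widehat\Delta_i\text{ is at most }R,\text{ the other is at most }(1+8\gamma)R.\tag{18}$$
Here we used $(1+2\gamma)/(1-2\gamma)\le1+8\gamma$.

## S.3 PROOF OF EFFICIENT DEBIASED INFERENCE

We prove Theorem 2 in four steps. Condition on a learning-stage history in $\mathcal E$, so that $w$, $N$ and the final refit counts are fixed.

### S.3.1 Step 1: Time and Regret

Beyond $(1-C_1\gamma)n$, the allocation $N$ and the final refit use at most
$$(D+3)(1+L\gamma^{-5})+D(k_0+1)+\gamma R\le C\gamma R$$
pulls, by (11) and (12). An action with $\widehat\Delta_i=0$ has $\Delta_i\le2\gamma\lambda$, so the remaining rounds cost at most $2\gamma R$.

By Theorem 1 and (18), the scheduled pulls number at most $(1-C_1\gamma+C\gamma)T$, and $R_T\le(1-C_1\gamma+C\gamma)R$. This $C$ does not depend on $C_1$. Taking $C_1\ge C+1$ makes the procedure finish in time with $R_T\le(1-\gamma)R$. In particular, $N$ is feasible for $\mathcal T^\star$. The complement of $\mathcal E$ adds at most $2CT(PT)^{-5}\le\gamma R$ to the expected regret. This proves (a).

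### S.3.2 Step 2: Comparison with the Oracle Design

Let $(w^\star,n^\star)$ solve (2). By (3) and the definition of $\bar V$,
$$\|H-w^\star\|_1^2\le4T\bar V/\gamma.\tag{19}$$
Since $X_\star^\top(H-w^\star)=0$, (14) gives $\|X_0^\top(H-w^\star)\|_1\le C\eta\|H-w^\star\|_1$. The penalty in (7) at $w^\star$ is thus at most $C\gamma\bar V$. By (18), $n^\star/(1+8\gamma)$ satisfies the constraints of (7). The optimal value of (7) is therefore at most $V^\star+C\gamma\bar V$.

Put $Z=H-w$. Both terms of the objective are nonnegative, so
$$Q(w,n)\le V^\star+C\gamma\bar V,\qquad\|X_0^\top Z\|_1^2\le C\eta^2T\bar V/\gamma^2.$$
By (3), also $\|Z\|_1^2\le CT\bar V/\gamma$. Hence
$$\|a(Z)\|_1^2\le C\eta^2T\bar V/\gamma^2=C\gamma^4R\bar V/L.\tag{20}$$

Let $W=Q(w,N)$, so that $W\le Q(w,n)/(1-C_1\gamma)$. In the other direction, (14) gives $\|X_\star^\top Z\|_1\le C\|a(Z)\|_1$. Lemma S4 applied to $(w,N)$ then yields $V^\star\le W/(1-\gamma)+C\gamma^3\bar V$. Together,
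$$|W-V^\star|\le C\gamma\bar V.\tag{21}$$

### S.3.3 Step 3: Exact Expansion and Remainder

From (9),
$$\widehat\theta-\theta^\star=S+\mathrm{Rem},\qquad S=\sum_iw_i\bar\xi_i,\qquad\mathrm{Rem}=\langle Z,f(\widehat\beta)-\mathcal T^\star\rangle.$$
Since $k_\ell\ge\gamma Ra_\ell/\|a\|_1$, Lemma S3 and (20) give, with high probability,
$$\mathrm{Rem}^2\le\frac{CL\|a\|_1^2}{\gamma R}\le C\gamma^3\bar V.\tag{22}$$

### S.3.4 Step 4: Variance Consistency and Normal Approximation

The variance of $S$ is $\tau^2=\sum_iw_i^2\sigma_i^2/N_i$, which lies between $W\min_i\sigma_i^2$ and $W\max_i\sigma_i^2$. The variables $\xi_t^2-\sigma_{I_t}^2$ are conditionally centered and sub-exponential. Bernstein's inequality and (13) therefore give, with high probability,
$$|\widehat\sigma_i^2-\sigma_i^2|\le C\big(\sqrt{L/N_i}+L/N_i\big)\le C\gamma$$
for all pulled actions. Thus $|\widehat V-\tau^2|\le C\gamma\tau^2$. With (21), this proves (b).

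We use the following case of the theorem of Heyde & Brown (1970). If the conditional variances of martingale differences $\zeta_t$ sum to one almost surely, then
$$\sup_x\Big|\mathbb P\Big(\sum_t\zeta_t\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_t\mathbb E\zeta_t^4\Big)^{1/5}.$$
When $\tau>0$, this applies to $S/\tau$. The fourth moments sum to at most
$$C\tau^{-4}\sum_iw_i^4/N_i^3\le C\gamma^5W^2/\tau^4\le C\gamma^5.$$
So $S/\tau$ is within $C\gamma$ of $N(0,1)$ in Kolmogorov distance.

If $H$ is nondegenerate, (21) and (22) give $\tau>0$ and $|\mathrm{Rem}|\le C\gamma\tau$. Part (c) follows from
$$\sup_x|\Phi((1\pm C\gamma)x\pm C\gamma)-\Phi(x)|\le C'\gamma,\tag{23}$$
because all exceptional events have probability $O(\gamma)$ by (12).

For general $H$, (21) gives $\bar V\le2\max\{W,v_H\}$. Hence (22) implies $|\mathrm{Rem}|\le C\gamma\tau+\gamma v_H^{1/2}$. Outside the exceptional events, the interval in (d) covers $\theta^\star$ whenever
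$$|S|\le\{(1-C\gamma)z_{1-\alpha/2}-C\gamma\}\tau.$$
This has probability at least $1-\alpha-C\gamma$ if $\tau>0$, and it always holds if $\tau=0$. ∎

## S.4 PROOF OF THE LOCAL MINIMAX BOUND

Fix any good anchors for $\mathcal T^\star$. Nondegeneracy means that $\|H\|_1^2\le TV^\star/\gamma$.

### S.4.1 Step 1: Stability of the Frontier

Let $\mathcal T\in\mathcal N$. Then $\|\mathcal T-\mathcal T^\star\|_\infty\le\varrho:=4/(\gamma\sqrt R)\le C\gamma^{5/2}$, so Lemma S4 applies at $\mathcal T$. Since $1/R\le\gamma^7\lambda$,
$$|\mathcal T_i-\mathcal T_i^\star|\le2\gamma^{-1}\sqrt{(\lambda+\Delta_i)/R}\le\gamma(\lambda+\Delta_i).$$
The maxima of the two tensors thus differ by at most $\gamma\lambda$, and $|\Delta_i(\mathcal T)-\Delta_i|\le2\gamma(\Delta_i+\lambda)$. As in (18), an allocation feasible for either tensor becomes feasible for the other after division by $1+8\gamma$.

Apply Lemma S4 at $\mathcal T$ to the rescaled optimizer for $\mathcal T^\star$. By (3) and (14),
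$$V(\mathcal T,H)\le(1+C\gamma)V^\star+\frac{C\varrho^2(\|H\|_1^2+TV^\star)}{\gamma R}\le(1+C\gamma)V^\star,$$
where we used $\varrho^2T/(\gamma R)\le16\gamma^4$. Exchanging the tensors gives $V^\star\le(1+C\gamma)V(\mathcal T,H)+C\gamma^3V^\star$. This proves the first claim of Theorem 3.

### S.4.2 Step 2: A Least Favorable Direction

Program (2) is convex. Its two budget constraints hold strictly for $w=H$ and a small positive $n$. Lagrange duality therefore provides $q\ge0$ and $\omega\in[0,1]$ such that, with $c_i=\omega/T+(1-\omega)\Delta_i/R$,
$$V^\star=\inf_{H-w\perp\mathbb T^\star,\ n\ge0}\Big\{Q(w,n)+q\sum_in_ic_i\Big\}-q=2\sqrt q\,G-q\le G^2.$$
Here, by linear programming duality,
$$G=\min_{H-w\perp\mathbb T^\star}\sum_i\sqrt{c_i}\,|w_i|=\max\{\langle H,\mathcal D\rangle:\ \mathcal D\in\mathbb T^\star,\ \mathcal D_i^2\le c_i\text{ for all }i\}.$$
Scaling down a maximizer gives $\mathcal D\in\mathbb T^\star$ with $\mathcal D_i^2\le c_i\le2/R$ and $\langle H,\mathcal D\rangle=\sqrt{V^\star}$.

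For $|u|\le1/\gamma$, put $\mathcal T_u=f(\beta^\star+u\sigma\Pi\mathcal D)$. By (12), (15) and (16),
$$\|\mathcal T_u-\mathcal T^\star-u\sigma\mathcal D\|_\infty\le\frac C{\gamma^2R}\le\frac{C\gamma^{3/2}}{\sqrt T}.\tag{24}$$
The tensor $\mathcal T_u$ has Tucker rank at most $\mathbf r$, and hence exactly $\mathbf r$ by Lemma S2. Thus $\mathcal T_u\in\mathcal N$. Nondegeneracy and (24) also give
$$|\langle\mathcal T_u,H\rangle-\theta^\star-u\sigma\sqrt{V^\star}|\le C\gamma\sqrt{V^\star}.\tag{25}$$

### S.4.3 Step 3: Reduction to a Gaussian Posterior

Draw $u\sim N(0,1/\gamma)$, so that $|u|>1/\gamma$ has probability at most $\gamma$. Define two joint laws of $u$ and the trajectory:

- Under $\mathbb P$, the mean tensor is $\mathcal T_u$ if $|u|\le1/\gamma$, and $\mathcal T^\star$ otherwise.
- Under $\mathbb Q$, the mean tensor is $\mathcal T^\star+u\sigma\mathcal D$.

Given $|u|\le1/\gamma$, the chain rule and (24) bound the Kullback–Leibler divergence between the trajectory laws by $C\gamma^3$. Pinsker's inequality then gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le C\gamma$.

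Let $J=\sum_t\mathcal D_{I_t}^2$. At every tensor in $\mathcal N$, the expected pull counts are feasible for that tensor. Step 1 and $\mathcal D_i^2\le c_i$ therefore yield $\mathbb E_{\mathbb P}J\le1+8\gamma$.

Under $\mathbb Q$, the policy's action probabilities do not depend on $u$ given the past. The posterior of $u$ is thus Gaussian with precision $\gamma+J$. Put $\widetilde u=(\widetilde\theta-\theta^\star)/(\sigma\sqrt{V^\star})$ and $x'=x+C\gamma$. The posterior probability of $|\widetilde u-u|\le x'$ is at most
$$\psi(J)=2\Phi\big(x'\sqrt{\gamma+J}\big)-1.$$
The function $\psi$ is increasing and concave, with values in $[0,1]$. By (25), the infimum in Theorem 3 is at most
$$\mathbb P(|\widetilde u-u|\le x')+\gamma\le\mathbb E_{\mathbb Q}\psi(J)+C\gamma\le\mathbb E_{\mathbb P}\psi(J)+C\gamma\le\psi(1+8\gamma)+C\gamma.$$
The last step is Jensen's inequality. Now (23) completes the proof. ∎

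## S.5 PROOFS FOR TARGET-FREE INFERENCE

### S.5.1 Proof of Theorem 4

On $\mathcal E$ we have $\widehat\Delta_i\le3$, so at most $CL$ levels are nonempty. Apart from its refit, level $k$ uses at most $CpL+CT/(C_2L2^k)$ pulls. By (10), each has gap at most $\min\{2,2^{k+2}\lambda\}$.

Add the refits, the learning stage and the final greedy rounds. The scheduled pulls number at most $(C/C_2+C\gamma)T$, and the regret is at most $(C/C_2+C\gamma)R$. Both budgets hold for large $C_2$.

By (11), $\epsilon_k\ge\eta^2/\gamma$. Lemma S5 thus gives $|\widehat\mu_i-\mathcal T^\star_i|\le b_i$ for all $i$ with high probability. Taking $v=\beta^\star-\beta^0$ and using (15) shows that $\mathcal T^\star\in\mathcal K$.

The rest is deterministic. For $\mathcal T\in\mathcal K$, (14) allows us to write $\mathcal T-\mathcal T^\star=X_\star v'+E$ with $\|v'\|_\infty\le2\eta$ and $\|E\|_\infty\le3\eta^2/\gamma$. Fix any $H$ and let $(w^\star,n^\star)$ solve (2). Since $H-w^\star\perp\mathbb T^\star$,
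$$\langle H,\mathcal T-\mathcal T^\star\rangle=\langle w^\star,\mathcal T-\mathcal T^\star\rangle+\langle H-w^\star,E\rangle.$$
We have $b_i^2\le C_2pL^3(1/T+\widehat\Delta_i/R)$. By Cauchy–Schwarz and (18), the first term is bounded in absolute value by
$$2\sum_i|w_i^\star|b_i\le2\Big(V^\star\sum_in_i^\star b_i^2\Big)^{1/2}\le CL^{3/2}\sqrt{pV^\star}.$$
By (11) and (19), the second term is at most $6\gamma L\sqrt{p\bar V}$ in absolute value. ∎

### S.5.2 Proof of Proposition 5

Let $\mathcal T^0$ have all entries equal to $1/2$. Under $\mathcal T^0$, some slice $\{i:i_1=m\}$ receives at most $T/p$ pulls in expectation. Let $\mathcal T^1$ add $\delta=\sqrt{p/T}\le1/2$ to that slice. Both tensors belong to $\Theta_\kappa$. The divergence between their trajectory laws is at most $1/2$, so their total variation distance is at most $1/2$.

Under $\mathcal T^1$, the slice thus receives at most $T/p+T/2\le3T/4$ pulls in expectation. The expected regret is at least $\delta T/4$, which proves (a).

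For (b), let $H$ be an entry of this slice. Its gap is zero under both tensors, so $\bar V\le1/T$ at both. Its two means differ by $\delta$. Le Cam's two-point bound gives an error of at least $\delta/2\ge\frac12\sqrt{p\bar V}$ with probability at least $1/4$ under one of the two tensors. ∎
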